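\documentclass[journal,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}

\begin{document}
\sloppy

\title{A Short Proof of the Optimal Security Threshold for Linearly Coded Boolean Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master wants to evaluate a nonconstant Boolean function on $K$ samples using $N\geq K$ workers, which store linearly coded data and may lie. Yang and Avestimehr showed that their \emph{coded ANF} and \emph{coded DNF} schemes tolerate $\lfloor (N-K)/2\rfloor$ Byzantine workers, and that this number is optimal. Their outer bound passes through recovery thresholds and the converse of Lagrange Coded Computing for multilinear functions. We give a self-contained proof of their theorem in which the outer bound is a single dimension count. The count works over every field, for all linear encoders and all decoders, and for any function applied by the workers, polynomial or not. Like the original argument, it concerns schemes that decode correctly on every dataset over the coding field. We show that this condition cannot be removed: if only Boolean datasets must be decoded, the optimum over the reals is $\lfloor (N-1)/2\rfloor$.
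\end{abstract}

\begin{IEEEkeywords}
Boolean function, Byzantine workers, coded computing, Singleton bound
\end{IEEEkeywords}

\section{Introduction}
Large computations are routinely spread over many machines, and the owner of the data cannot always trust them. Coded computing protects against false answers by storing redundant combinations of the data, so that the answers of the machines form a codeword of an error-correcting code.

We study this problem for a Boolean function $f$, to be evaluated on $K$ samples by $N$ workers. The figure of merit is the \emph{security threshold}, the largest number of lying workers that a scheme withstands. Lagrange Coded Computing (LCC)~\cite{lcc} treats $f$ as a polynomial, and its guarantee deteriorates as the degree grows. Yang and Avestimehr~\cite{ya} removed the dependence on the degree by asking the workers for an auxiliary function $h$ from which $f$ can be read off. Their main theorem has two parts. Two schemes, built on the algebraic normal form (ANF) and the disjunctive normal form (DNF) of $f$, reach the threshold $\lfloor\frac{N-K}{2}\rfloor$ \cite[Theorems 1 and 2]{ya}. No choice of a polynomial $h$ and of linear encoders does better \cite[Theorem 5]{ya}.

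The difficulty lies in the second part, because a nonlinear $h$ makes the code formed by the answers nonlinear. Yet the bound does not depend on $h$. This suggests the following question: can it be proved without using any algebraic property of $h$?

\subsection{Main Contributions}
We give such a proof. Consider the subspace of directions along which $h$ is constant, and let $d$ be its codimension. When the dataset is shifted, $d$ linear conditions on the shift suffice to keep one worker's answer fixed. Keeping all $K$ desired values fixed takes $Kd$ conditions. Some shift therefore changes a desired value without being noticed by $K-1$ given workers, and the bound follows.

Table~\ref{tab:compare} compares this argument with the original one. For completeness we also prove achievability, treating the two schemes of~\cite{ya} together. Neither part relies on anything beyond elementary linear algebra.

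\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.21\columnwidth}|p{0.36\columnwidth}|p{0.26\columnwidth}|}
\hline
\textbf{Step} & \textbf{Proof in \cite{ya}} & \textbf{This paper}\\ \hline
$K-1$ answers do not suffice & Converse for multilinear functions \cite[Lemma 1]{lcc} & $(K-1)d<Kd$\\ \hline
Passing to a general $h$ & Monotonicity in the degree, stated without proof & Not needed\\ \hline
Passing to adversaries & Distance and recovery threshold \cite[Lemma 3]{yma} & One explicit attack\\ \hline
\end{tabular}
\vspace{1mm}
\caption{Ingredients of the two proofs of the outer bound.}
\label{tab:compare}
\end{table}

We make two conditions of the outer bound explicit. First, $f$ must be nonconstant. Second, a scheme must recover the values of $h$ on every dataset over the field used for coding. The model of~\cite{ya} is phrased for Boolean datasets, but its outer bound is deduced from a lemma that assumes this second condition, and coded ANF and coded DNF satisfy it. No proof can avoid it. We show in Section~\ref{sec:boolean} that if only Boolean datasets must be decoded, the optimum over $\R$ is $\lfloor\frac{N-1}{2}\rfloor$, so the bound would be false for every $K\geq 3$.

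\subsection{Related Prior Work}
Two bodies of work are relevant: coded computing, and converse bounds for linear codes.

MDS codes were applied to distributed linear computations in~\cite{lee}. Coded ANF and coded DNF~\cite{ya} combine them with linear threshold representations of conjunctions, adapted from~\cite{os}. Our Section~\ref{sec:ach} is a condensed account of these schemes. The only earlier proof of their optimality that we know is the one in~\cite{ya}. It converts errors to erasures by \cite[Lemma 3]{yma}. It then invokes \cite[Lemma 1]{lcc}, by which the recovery threshold of a multilinear $h$ is at least $\min\{(K-1)\deg h+1,\,N-\lfloor N/K\rfloor+1\}$. The version of that converse for general polynomials in~\cite{lcc} assumes linear decoding; see also \cite[Section II-B]{rrg}.

Our proof combines two known ideas. The first is the kernel proof of the Singleton bound~\cite{singleton} for linear codes, which finds a nonzero message vanishing on $K-1$ coordinates. As we recall it, this is also how the degree-one case of \cite[Lemma 1]{lcc} is proved. The second is to study a nonlinear function through the directions along which it is constant. Appuswamy, Franceschetti, Karamchandani and Zeger used these directions to bound the rate of linear network codes over finite fields \cite[Lemma 4.6 and Theorem 4.8]{afkz}. Our contribution is the observation that the kernel argument, carried out modulo these directions, proves the entire outer bound of~\cite{ya}.

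\textbf{Notation.} We write $[N]=\{1,\dots,N\}$. The $j$-th coordinate of a vector $x$ is $x[j]$, and a dataset is written $X=(X_1,\dots,X_K)$.

\section{System Model}\label{sec:model}
We follow the master-worker model of~\cite{ya}. The master wants $f(X_1),\dots,f(X_K)$, where $f:\{0,1\}^m\to\{0,1\}$. For coding, the cube $\{0,1\}^m$ is regarded as a subset of a finite-dimensional vector space $\V$ over a field $\F$. The usual choice is $\V=\F^m$.

A \emph{scheme} $(\vec g,h)$ consists of linear encoders $g_1,\dots,g_N:\V^K\to\V$ and a function $h$ on $\V$ such that $h(x)$ determines $f(x)$ for $x\in\{0,1\}^m$. Worker $n$ stores $g_n(X)$ and, if honest, answers $h(g_n(X))$. The master decodes $h(X_1),\dots,h(X_K)$ and reads off the values of $f$. In~\cite{ya} the function $h$ is a polynomial. We allow any function, with values in any set.

\begin{definition}[Security Threshold]\label{def:secure}
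Let $b\geq0$ be an integer. A scheme is \emph{$b$-secure} if there is a decoder that, for every $X\in\V^K$, outputs $h(X_1),\dots,h(X_K)$ from the $N$ answers whenever at most $b$ of them have been altered. The \emph{security threshold} of the scheme is the largest such $b$.
\end{definition}

\begin{remark}
As in~\cite{lcc}, the dataset in Definition~\ref{def:secure} ranges over all of $\V^K$. When $\V=\F_2^m$, these are exactly the Boolean datasets. Over larger fields the distinction matters, and we return to it in Section~\ref{sec:boolean}.
\end{remark}

\section{Coded ANF and Coded DNF}\label{sec:ach}
This section recalls the two schemes of~\cite{ya} and proves their security. Both use $\F=\R$ and $\V=\R^m$.

\subsection{Formal Description of the Schemes}
Let $T$ be a conjunction whose unnegated and negated variables are indexed by disjoint sets $S^+,S^-\subseteq[m]$. Define
\begin{align}
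L_T(x)=\sum_{j\in S^+}x[j]-\sum_{j\in S^-}x[j]. \label{eq:L}
\end{align}
For Boolean $x$, the number of false literals in $T$ is $|S^+|-L_T(x)$. Hence $L_T(x)$ determines $T(x)$.

The ANF writes $f$ as an XOR of conjunctions, and the DNF writes it as an OR of conjunctions. In either case let $h=(L_T)_T$, with one coordinate for each conjunction. Then $h$ is linear and determines $f$ on the cube. The encoders are
\begin{align}
g_n(X)=\sum_{k=1}^K G_{nk}X_k, \label{eq:enc}
\end{align}
where $G$ is an $N\times K$ MDS matrix, meaning that any $K$ of its rows are linearly independent. One may take $G_{nk}=\alpha_n^{k-1}$ with distinct reals $\alpha_1,\dots,\alpha_N$.

\subsection{Security Threshold of the Schemes}
\begin{theorem}[Achievability \cite{ya}]\label{thm:ach}
For every Boolean function $f$, coded ANF and coded DNF are $b$-secure whenever $N\geq K+2b$.
\end{theorem}

\begin{proof}
The master outputs a tuple $(H_1,\dots,H_K)$ such that $\sum_k G_{nk}H_k$ equals the $n$-th answer for at least $N-b$ indices $n$. Since $h$ is linear, $H_k=h(X_k)$ is such a tuple. Any two such tuples give the same sums on at least $N-2b\geq K$ rows of $G$, so they are equal.
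\end{proof}

For $G_{nk}=\alpha_n^{k-1}$, finding this tuple takes one Reed--Solomon decoding per conjunction, as in~\cite{ya}.

\section{Matching Outer Bound}\label{sec:outer}
We now bound the security threshold of an arbitrary scheme. A small case shows the attack.

\begin{example}\label{ex:attack}
Let $K=2$ and $N=3$, and suppose that worker $1$ stores $X_1+X_2$. Choose $v$ with $h(v)\neq h(0)$. The datasets $(0,0)$ and $(v,-v)$ call for different outputs, but worker $1$ answers $h(0)$ on both. If worker $2$ answers according to the first dataset and worker $3$ according to the second, the master cannot tell which of them is lying. The scheme is therefore not $1$-secure.
\end{example}

In general we need two datasets that call for different outputs and draw the same answers from $K-1$ workers. A dimension count provides them.

\begin{theorem}[Outer Bound]\label{thm:outer}
Let $f$ be nonconstant. Over any field, a scheme $(\vec g,h)$ with linear encoders that is $b$-secure in the sense of Definition~\ref{def:secure} satisfies $N\geq K+2b$; i.e.,
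\begin{align}
b\leq\Bigl\lfloor\frac{N-K}{2}\Bigr\rfloor.
\end{align}
\end{theorem}

\begin{proof}
Suppose that $N\leq K-1+2b$. Split the workers into three sets $A,B,B'$, possibly empty, with $|A|\leq K-1$ and $|B|,|B'|\leq b$. Let
\begin{align*}
P=\{v\in\V: h(x+tv)=h(x)\ \text{for all}\ x\in\V,\ t\in\F\}.
\end{align*}
This set contains $0$ and is closed under sums and scalar multiples, so it is a subspace. Since $f$ is nonconstant, so is $h$, and thus $P$ has codimension $d\geq1$.

The conditions $g_n(Z)\in P$ for $n\in A$ amount to at most $(K-1)d$ homogeneous linear equations in $Z\in\V^K$, whereas $P^K$ has codimension $Kd$. So they have a solution $Z$ with $Z_k\notin P$ for some $k$. Choose $x$ and $t$ with $h(x+tZ_k)\neq h(x)$, and put
\begin{align*}
X=(x,\dots,x),\qquad X'=X+tZ.
\end{align*}
Then $h(X'_k)\neq h(X_k)$, while for every $n\in A$,
\begin{align*}
h(g_n(X'))=h\bigl(g_n(X)+t\,g_n(Z)\bigr)=h(g_n(X)).
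\end{align*}

Let the workers in $A\cup B$ answer according to $X$, and those in $B'$ according to $X'$. The master can receive these answers when the dataset is $X$ and only $B'$ lies, and also when the dataset is $X'$ and only $B$ lies. It errs in one of the two cases, a contradiction.
\end{proof}

Theorems~\ref{thm:ach} and~\ref{thm:outer} together give the main theorem of~\cite{ya}: for nonconstant $f$ and $N\geq K$, the largest security threshold of a scheme is $\lfloor\frac{N-K}{2}\rfloor$, and coded ANF and coded DNF both attain it.

\begin{remark}
For encoders with scalar coefficients as in \eqref{eq:enc}, one can do without $P$. As in Example~\ref{ex:attack}, take a nonzero $c\in\F^K$ annihilated by the rows of $G$ indexed by $A$, scale it so that some $c_k=1$, and compare the datasets $0$ and $(c_1v,\dots,c_Kv)$. The subspace $P$ handles encoders that mix coordinates. For instance, if $\V=\F^2$, $h(x)=x[1]$ and $g_1(X_1,X_2)=(X_1[1],X_2[1])$, then worker $1$ stores both desired values, and no shift in the kernel of $g_1$ changes them. Working modulo $P$ accounts for what the worker returns rather than what it stores.
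\end{remark}

\begin{remark}
The finite dimension of $\V$ is used only to ensure that $d$ is finite. The proof therefore also applies to an arbitrary vector space when $h$ is a polynomial in finitely many coordinates.
\end{remark}

\section{Decoding Boolean Datasets Only}\label{sec:boolean}
This section is not needed for the proofs above. It shows that the range of datasets in Definition~\ref{def:secure} cannot be reduced to the Boolean ones. Call a scheme \emph{$b$-secure on the cube} if it meets that definition for datasets with $X_1,\dots,X_K\in\{0,1\}^m$. The next theorem is proved in Appendix~\ref{app:cube}.

\begin{theorem}\label{thm:cube}
Let $f$ be nonconstant and $N\geq K$. There is a scheme over $\R$ that is $b$-secure on the cube if and only if $N\geq 2b+1$. In that case, coded ANF and coded DNF with $G_{nk}=(m+n)^{k-1}$ are such schemes.
\end{theorem}

The gain over Theorem~\ref{thm:outer} comes from packing. Each stored number carries one bit of every sample in its digits, so each worker in effect holds the whole dataset. Requiring correct decoding on all of $\V^K$ rules out this gain.

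\section{Concluding Remarks and Future Directions}
For a nonconstant Boolean function, linear encoders, and decoding on all datasets over the coding field, the optimality of coded ANF and coded DNF reduces to the inequality $(K-1)d<Kd$. The degree of the workers' function plays no role.

Theorem~\ref{thm:cube} shows that for Boolean datasets alone, counting stored real numbers does not capture the cost of storage. A natural next step is to determine the best security threshold on the cube when each worker may store and return only a prescribed number of bits.

\appendices
\section{Proof of Theorem~\ref{thm:cube}}\label{app:cube}
Use coded ANF or coded DNF with $G_{nk}=(m+n)^{k-1}$. Suppose that an honest worker $n$ gives the same answer on two Boolean datasets $X$ and $X'$. Fix a conjunction $T$ and let $\delta_k=L_T(X_k)-L_T(X'_k)$. Then
\begin{align*}
\sum_{k=1}^K\delta_k\,(m+n)^{k-1}=0.
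\end{align*}
By \eqref{eq:L}, each $\delta_k$ is an integer with $|\delta_k|\leq m$. If they were not all zero, the first nonzero one would be divisible by $m+n>m$, which is impossible. Hence a single honest answer determines $h(X_1),\dots,h(X_K)$. When $N\geq 2b+1$, the master decodes each answer separately, discards those that fit no Boolean dataset, and takes a majority vote.

Conversely, let $N\leq 2b$. Choose Boolean datasets $X,X'$ with $f(X_1)\neq f(X'_1)$, and split the workers into two sets $B,B'$ of size at most $b$. The attack in the last paragraph of the proof of Theorem~\ref{thm:outer}, with $A$ empty, defeats every decoder. \qed

\end{document}
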